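\documentclass[12pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Sharp Bounds for Learning Invariant Distributions\\ from Incomplete Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In medical and scientific imaging, a signal model must often be learned from incomplete measurements, with no access to complete signals. Symmetry makes this possible, because an invariant model turns one sensor into many virtual sensors. Existing guarantees first identify the support of the model. They rely on cyclic groups, need more than $2K$ measurements for a $K$-dimensional model, and do not say how much statistical information is lost. We study the distribution directly, by treating the virtual sensors jointly. For every compact group and every invariant distribution of dimension $K$, we show that $M>K+1$ generic linear measurements preserve its total variation distance to all other invariant distributions, up to a relative loss of $\kappa(M+K)/(M-K-1)^2$. Here $\kappa$ is the largest ratio of multiplicity to dimension among the irreducible components of the action, and it equals one for image translations. Thus about $K+\sqrt{2K\kappa}+\kappa$ measurements suffice for stable identification. We also construct examples whose loss is at least $\kappa(M+K)/(M-K)^2$, so the bound is optimal to within two measurements.
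\end{abstract}

\section{Introduction}
\label{sec:intro}

Many sensing systems record a signal $x\in\R^N$ only through measurements $y=\Phi x\in\R^M$ with $M<N$. Reconstruction then depends on a model for the signals, which is usually learned from complete examples. When no such examples exist, we must learn the signal distribution $\mu$ from its image $\Phi\mu$, the distribution of $y$. This is impossible without further assumptions, since the data are blind to the null space of $\Phi$.

One natural assumption is that $\mu$ is invariant under a known group of transformations $\{T_g\}_{g\in G}$, such as translations or rotations. The data can then be regarded as the output of any of the virtual sensors $\Phi T_g$. This observation underlies {\em equivariant imaging}~\cite{ei}. Tachella, Chen, and Davies~\cite{tcd} asked how many measurements are needed to learn a $K$-dimensional invariant model in this way. Their bounds involve a parameter $\kappa$ of the group action, which we recall in Section~\ref{sec:joint}. For cyclic groups, they proved that $M>2K+\kappa+1$ generic measurements determine the support of $\mu$, and hence $\mu$ itself. For supports, the term $2K$ cannot be avoided~\cite{tcd,monograph}, although their experiments show a transition near $K+\kappa$. They left general compact groups open, along with the question of sample complexity. It has therefore remained unknown how many measurements are needed to learn the distribution, and how much information these measurements lose.

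In this work we determine the worst-case loss in total variation, and with it the threshold for stable identification. Let $G$ be any compact group and $\mu$ any invariant distribution of dimension at most $K$. We prove that for $M>K+1$ and almost every $\Phi$, every invariant distribution $\nu$ satisfies
\begin{equation}\label{eq:main}
(1-\Delta)\,\tv(\mu,\nu)\ \le\ \tv(\Phi\mu,\Phi\nu)\ \le\ \tv(\mu,\nu),
\qquad
\Delta=\frac{\kappa(M+K)}{(M-K-1)^2}.
\end{equation}
We make no smoothness assumption on $\mu$, and $\nu$ need not be low-dimensional. For fixed $\kappa$, the distribution is identified from $K+O(\sqrt K)$ measurements, about half the number that its support can require. Maximum likelihood over a finite class retains its usual error bound up to an explicit factor. We also show that (\ref{eq:main}) is optimal to within two measurements.

One step of our proof resembles the joint manifold framework of Davenport, Hegde, Duarte, and Baraniuk~\cite{jam}. They concatenate several views that are governed by one parameter. The number of degrees of freedom stays fixed while squared distances add, and they suggest that the result may be better conditioned than any one view. Our sensors are not synchronized, so we cannot concatenate the data. We consider instead a {\em spurious} signal, one that imitates genuine measurements in many virtual views. All of its imitations are governed by one parameter. Each view of that parameter is degenerate, but the joint view is nearly isometric. This limits the fraction of the views in which imitation can succeed.

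Related prior work falls into two groups. The Cram\'er--Wold theorem~\cite{cw} identifies an arbitrary distribution from infinitely many projections, and AmbientGAN~\cite{ambient} uses this principle to train generative models. Embedding theorems concern a single operator and a known model. More than $2K$ generic measurements are injective on a $K$-dimensional set~\cite{syc}, and further measurements preserve distances on a well-conditioned manifold~\cite{bw}. More than $K$ suffice if a null set of signals may be discarded~\cite{wv,bgs}. Our result shows that nearly the same saving is available when the model is unknown. In the proofs, we classify spurious signals by a rank, as in the covering arguments of~\cite{tcd,syc}. We measure dimension through Gaussian noise, following~\cite{gsv,mmse}, in an argument related to the entropy form of the Brascamp--Lieb inequality~\cite{cce}. We do not address Conjecture~10 of~\cite{tcd}, which concerns supports.

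Section~\ref{sec:joint} constructs the joint manifold and bounds the information carried by its components. Section~\ref{sec:learning} proves (\ref{eq:main}) and applies it to learning. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:discussion} discusses what remains open.

\section{Joint manifolds of virtual views}
\label{sec:joint}

Throughout, $G$ is a compact group and $g\mapsto T_g$ is a continuous orthogonal representation on $\R^N$. Every continuous linear action of $G$ becomes orthogonal after a change of basis, which does not affect our conclusions. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Entropy $H$ and mutual information $I$ use natural logarithms.

\begin{definition}{\em\cite{tcd}}
Decompose the representation over $\mathbb C$ into inequivalent irreducible representations $\rho_i$, with dimensions $s_i$ and multiplicities $c_i$. The {\bf multiplicity ratio} of the action is $\kappa=\max_i c_i/s_i$.
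\end{definition}

For example, the circular translations of a grayscale image are diagonalized by the two-dimensional Fourier transform. Each character occurs once, so $\kappa=1$ at every resolution.

We first observe that $\kappa$ controls the correlation among the views, and that finitely many views can stand in for the whole group.

\begin{lemma}\label{lem:views}
There exist $g_1,\ldots,g_J\in G$ and weights $w_j>0$ with $\sum_jw_j=1$ such that, writing $T_j=T_{g_j}$,
$$
\sum_{j=1}^J w_j\langle T_j,E\rangle^2\le\kappa\|E\|_F^2\qquad\text{for all }E\in\R^{N\times N}.
$$
\end{lemma}
\begin{proof}
In a suitable unitary basis, $T_g$ is block diagonal with $c_i$ blocks equal to $\rho_i(g)$. Let $E_{i,1},\ldots,E_{i,c_i}$ be the corresponding diagonal blocks of $E^T$, and let $E_i$ be their sum. Then $\langle T_g,E\rangle=\sum_i\tr(\rho_i(g)E_i)$. Schur orthogonality and the Cauchy--Schwarz inequality give
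$$
\int_G\langle T_g,E\rangle^2\,dg=\sum_i\frac{\|E_i\|_F^2}{s_i}
\le\sum_i\frac{c_i}{s_i}\sum_{l=1}^{c_i}\|E_{i,l}\|_F^2\le\kappa\|E\|_F^2,
$$
where $dg$ is the Haar probability measure. The mean of $T_g\otimes T_g$ lies in the convex hull of the compact set $\{T_g\otimes T_g\}$. It therefore equals a finite convex combination $\sum_jw_jT_j\otimes T_j$, and the result follows.
\end{proof}

We fix these views for the rest of the paper. For a nonempty set $S\subseteq\{1,\ldots,J\}$, let
$$
w(S)=\sum_{j\in S}w_j,\qquad \pi_j=\frac{w_j}{w(S)}\quad(j\in S),\qquad \kappa_S=\frac{\kappa}{w(S)}.
$$
In this section, sums and maxima over $j$ are taken over $S$.

\begin{definition}
A {\bf configuration} is a tuple $\omega=(v,(x_j)_{j\in S})$ of vectors in $\R^N$. Its {\bf residuals} are $z_j=T_jv-x_j$, and $U(\omega)$ is their span. For $1\le r\le N$, we let $\Omega_{S,r}$ denote the set of configurations with $\dim U(\omega)=r$.
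\end{definition}

We think of $v$ as a spurious signal that imitates the genuine signal $x_j$ in view $j$. Notice that $\Phi T_jv=\Phi x_j$ for all $j\in S$ exactly when $U(\omega)\subseteq\ker\Phi$. The pair $(v,U(\omega))$ will serve as the common parameter of the views.

To put coordinates on this parameter, fix $\omega^0\in\Omega_{S,r}$ with residuals $z_j^0$. Choose $Z\in\R^{N\times r}$ with $ZZ^T=\sum_j\pi_jz_j^0(z_j^0)^T$. Its columns form a basis of $U^0=U(\omega^0)$. Let $Z^+$ be its pseudoinverse and set $a_j=Z^+z_j^0$, so that
\begin{equation}\label{eq:isotropic}
\sum_j\pi_ja_ja_j^T=\mathrm{Id}_r .
\end{equation}
Let $\Pi$ be the orthogonal projector onto $(U^0)^\perp$. Define the Euclidean space
$$
\Theta=\{(v,B)\in\R^N\times\R^{N\times r}:\ \Pi B=B\},\qquad \|(v,B)\|^2=\|v\|^2+\|B\|_F^2,
$$
and let $d$ be its dimension.

The subspace $U(\omega)$ depends continuously on $\omega\in\Omega_{S,r}$, because any $r$ independent residuals remain independent nearby. For $\omega$ near $\omega^0$, it is therefore the range of $Z+B$ for a unique $B$ with $\Pi B=B$. This defines a continuous parameter $\theta(\omega)=(v,B)\in\Theta$, with $\theta^0=\theta(\omega^0)=(v^0,0)$. A vector $z$ lies in the range of $Z+B$ exactly when $\Pi z=BZ^+z$. Hence every such configuration satisfies
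\begin{equation}\label{eq:constraint}
F_j(\theta,x_j):=(\Pi-BZ^+)(T_jv-x_j)=0\qquad(j\in S).
\end{equation}
The derivative of $F_j$ with respect to $\theta$ at $(\theta^0,x_j^0)$ is
$$
L_j(\dot v,\dot B)=\Pi T_j\dot v-\dot Ba_j .
$$

We concatenate the maps $\sqrt{\pi_j}F_j(\cdot,x_j^0)$ and regard the image of $\Theta$ as a joint manifold. Unlike in~\cite{jam}, the components are not embeddings, and we use only the quadratic form that they induce at $\theta^0$. Since squared distances add, this form is
$$
Q=\sum_j\pi_jL_j^TL_j .
$$
We now show that $Q$ cannot contract many directions.

\begin{prop}\label{prop:metric}
We have $\sum_j\pi_j\|L_j\|^2\le r+1$. Moreover, if $P$ is a symmetric operator on $\Theta$ with $0\preceq P\preceq \mathrm{Id}$ and $D=\tr P$, then
$$
\tr(QP)\ge D-r-\sqrt{\kappa_SrD}.
$$
\end{prop}
\begin{proof}
The first claim follows from $\|L_j\|^2\le1+\|a_j\|^2$ and (\ref{eq:isotropic}). For the second, define
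$$
R=\sum_j\pi_jT_j^T(\mathrm{Id}-\Pi)T_j,\qquad \Gamma_l=\sum_j\pi_ja_j(l)T_j\quad(1\le l\le r).
$$
Let $\Gamma$ be the linear map that sends $\dot v$ to the matrix with columns $\Pi\Gamma_l\dot v$. Expanding the squares and using (\ref{eq:isotropic}), we obtain
$$
\sum_j\pi_j\|L_j(\dot v,\dot B)\|^2=\|\dot v\|^2+\|\dot B\|_F^2-\dot v^TR\dot v-2\langle\Gamma\dot v,\dot B\rangle .
$$
Equivalently,
$$
Q=\mathrm{Id}-Q_1-Q_2,\qquad
Q_1=\begin{pmatrix}R&0\\0&0\end{pmatrix},\qquad
Q_2=\begin{pmatrix}0&\Gamma^T\\ \Gamma&0\end{pmatrix}.
$$
Since $Q_1\succeq0$ has trace $r$, we have $\tr(Q_1P)\le r$.

Next, Lemma~\ref{lem:views} and (\ref{eq:isotropic}) give
$$
\|\Gamma_l\|_F^2=\sum_j\pi_ja_j(l)\langle T_j,\Gamma_l\rangle
\le\Big(\sum_j\pi_j\langle T_j,\Gamma_l\rangle^2\Big)^{1/2}\le\sqrt{\kappa_S}\,\|\Gamma_l\|_F .
$$
Thus $\|\Gamma\|_F^2\le\sum_l\|\Gamma_l\|_F^2\le\kappa_Sr$. The positive eigenvalues of $Q_2$ are the nonzero singular values of $\Gamma$. If $Q_2^+$ denotes the positive part of $Q_2$, then
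$$
\tr(Q_2P)\le\tr(Q_2^+P)\le\|\Gamma\|_F\|P\|_F\le\sqrt{\kappa_SrD},
$$
where we used $\|P\|_F^2\le\tr P$. This completes the proof.
\end{proof}

As an example, take image translations with $S=\{1,\ldots,J\}$ and $r=1$. Each $L_j$ annihilates $N$ of the $2N-1$ dimensions of $\Theta$. Now let $P$ project onto the eigenvectors of $Q$ with eigenvalue at most $1/2$. Proposition~\ref{prop:metric} gives $D/2\le1+\sqrt D$, so there are at most seven such eigenvalues, whatever the value of $N$.

Our signal models need not have tangent spaces, so we must express this property in terms of information. We will use the following identity of Guo, Shamai, and Verd\'u.

\begin{lemma}{\em\cite{gsv}}\label{lem:immse}
Let $\theta$ be a random vector with finite second moment, let $\eta$ be an independent standard Gaussian vector, and let $Y_t=\sqrt t\,\theta+\eta$. Then for every $\tau>0$,
$$
I(\theta;Y_\tau)=\frac12\int_0^\tau\tr\E\,\Cov(\theta\mid Y_t)\,dt .
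$$
\end{lemma}

For a vector $x$, let $[x]_\delta=\lfloor x/\delta\rfloor$ denote its quantization in fixed orthonormal coordinates. The next result says that if a noisy observation reveals much about the common parameter, then it reveals much about one of the signals $x_j$.

\begin{thm}\label{thm:info}
For every $\omega^0\in\Omega_{S,r}$ and $\epsilon>0$, there are a constant $C$ and a bounded, relatively open neighborhood $V\subseteq\Omega_{S,r}$ of $\omega^0$, on which $\theta$ is defined and bounded, with the following property. Let $\omega$ be any random configuration in $V$, and let $0<\delta<1$. Set $\Lambda=\log(1/\delta)$ and $Y=\theta(\omega)/\delta+\eta$, where $\eta$ is an independent standard Gaussian vector in $\Theta$. Then there exists $D\in[0,d]$ such that $|I(\theta;Y)-D\Lambda|\le C$ and
$$
(r+1)\max_jI([x_j]_\delta;Y)\ \ge\ \big(D-r-\sqrt{\kappa_SrD}-\epsilon\big)\Lambda-C .
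$$
\end{thm}
\begin{proof}
Choose $\gamma>0$ with $2\gamma^2d\le\epsilon$. Each $F_j$ is a polynomial, so its derivative in $\theta$ is within $\gamma$ of $L_j$ on a small ball around $(\theta^0,x_j^0)$. By (\ref{eq:constraint}) and the mean value inequality, we can choose $V$ and $C_1$ such that
\begin{equation}\label{eq:cone}
\|L_j(\theta-\theta')\|\le\gamma\|\theta-\theta'\|+C_1\|x_j-x_j'\|
\qquad\text{for all }\omega,\omega'\in V,\ j\in S.
\end{equation}

Let $\tau=\delta^{-2}$, so that $Y=Y_\tau$. Define
$$
\Sigma_t=\E\,\Cov(\theta\mid Y_t),\qquad \Sigma_{t,j}=\E\,\Cov(\theta\mid Y_t,[x_j]_\delta).
$$
The conditional mean minimizes the error covariance, and the estimate $Y_t/\sqrt t$ has error covariance $\mathrm{Id}/t$. Hence
$$
0\preceq\Sigma_{t,j}\preceq\Sigma_t\preceq \mathrm{Id}/t .
$$
It follows that
$$
P=\frac1{2\Lambda}\int_1^\tau\Sigma_t\,dt
$$
satisfies $0\preceq P\preceq\mathrm{Id}$. Let $D=\tr P$. By Lemma~\ref{lem:immse}, $I(\theta;Y)-D\Lambda=\frac12\int_0^1\tr\Sigma_t\,dt$, which is bounded because $\theta$ is bounded on $V$.

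Given $\theta$, the observation $Y$ is independent of $x_j$. Applying Lemma~\ref{lem:immse} also conditionally on $[x_j]_\delta$, we obtain
$$
I([x_j]_\delta;Y)=I(\theta;Y)-I(\theta;Y\mid[x_j]_\delta)=\frac12\int_0^\tau\tr(\Sigma_t-\Sigma_{t,j})\,dt .
$$
Since $\Sigma_t-\Sigma_{t,j}\succeq0$, this implies
\begin{equation}\label{eq:oneview}
\|L_j\|^2\,I([x_j]_\delta;Y)\ge\frac12\int_1^\tau\tr\big(L_j(\Sigma_t-\Sigma_{t,j})L_j^T\big)\,dt .
\end{equation}

To bound the term involving $\Sigma_{t,j}$, let $\omega'$ be a conditionally independent copy of $\omega$ given $(Y_t,[x_j]_\delta)$. Then $\|x_j-x_j'\|^2\le N\delta^2$, and (\ref{eq:cone}) yields
$$
\tr(L_j\Sigma_{t,j}L_j^T)=\tfrac12\E\|L_j(\theta-\theta')\|^2
\le2\gamma^2\tr\Sigma_{t,j}+C_1^2N\delta^2\le\frac{\epsilon}{t}+C_1^2N\delta^2 .
$$
Substituting this into (\ref{eq:oneview}) gives
$$
\|L_j\|^2\,I([x_j]_\delta;Y)\ge\Lambda\tr(L_jPL_j^T)-\epsilon\Lambda-C_1^2N/2 .
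$$
We now multiply by $\pi_j$ and sum over $j$. The traces add up to $\tr(QP)$, and the result follows from the two parts of Proposition~\ref{prop:metric}.
\end{proof}

The factor $r+1$ in this theorem does not depend on the number of views. Counting degrees of freedom in the product of the views would instead charge for every $x_j$ separately.

\section{Joint manifolds in unsupervised learning}
\label{sec:learning}

We now apply this geometry to the measurement problem. All distributions are Borel probability measures, and $\nu$ is {\em invariant} if $T_g\nu=\nu$ for every $g\in G$. Statements about almost every $\Phi$ refer to Lebesgue measure on $\R^{M\times N}$.

\begin{definition}
A distribution $\mu$ has {\bf dimension at most $K$} if it is concentrated on a countable union of bounded sets, each of upper box-counting dimension at most $K$.
\end{definition}

This includes all distributions on $K$-dimensional smooth manifolds, on $K$-sparse vectors, and on the range of a Lipschitz generator with $K$ inputs. It also includes the bounded and conic models of~\cite{tcd}. By taking closures and finite unions, we may fix compact sets $X_1\subseteq X_2\subseteq\cdots$ of upper box-counting dimension at most $K$ with $\mu(X_i)\to1$. Throughout this section, $M>K+1$ and $\Delta$ is as in (\ref{eq:main}).

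\subsection{Spurious signals}

We first consider an invariant distribution that is singular with respect to $\mu$. Some of its measurements may nevertheless look genuine. The following theorem bounds their mass.

\begin{thm}\label{thm:overlap}
Let $\mu$ have dimension at most $K$. For almost every $\Phi$, the following holds for every invariant distribution $\nu\perp\mu$: the part of $\Phi\nu$ that is absolutely continuous with respect to $\Phi\mu$ has mass at most $\Delta$.
\end{thm}
\begin{proof}
For every $S$ with $w(S)>\Delta$, we have $\kappa_S(M+K)<(M-K-1)^2$. In particular $\kappa_S<M$, and we can choose $\epsilon_S>0$ with
\begin{equation}\label{eq:gap}
\sqrt{\kappa_S(M+K)}+\epsilon_S<M-K-1 .
\end{equation}
For each such $S$ and each $r$, the space $\Omega_{S,r}$ is second countable. We may therefore cover it by countably many neighborhoods from Theorem~\ref{thm:info} with $\epsilon=\epsilon_S$, each carrying its own coordinates $\theta$. Call $\Phi$ {\em bad} if the conclusion of the theorem fails for it, and suppose that the bad operators have positive outer measure.

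We begin by attaching a random configuration to each bad $\Phi$. By truncating the density of the absolutely continuous part, we find an invariant $\nu\perp\mu$, a Borel set $\mathcal Y\subseteq\R^M$, and a constant $C_0$ such that
$$
(\Phi\nu)(\mathcal Y)>\Delta,\qquad (\Phi\nu)|_{\mathcal Y}\le C_0\,\Phi\mu .
$$
Let $\mu(\cdot\mid y)$ be the conditional distribution of $x\sim\mu$ given $\Phi x=y$. Draw $v\sim\nu$ and let $S(v)=\{j:\Phi T_jv\in\mathcal Y\}$. For each $j\in S(v)$, draw $x_j\sim\mu(\cdot\mid\Phi T_jv)$. Since $T_jv\sim\nu$, every Borel set $E$ satisfies
\begin{equation}\label{eq:dominated}
\Pr\big(j\in S(v),\ x_j\in E\big)=\int_{\mathcal Y}\mu(E\mid y)\,d(\Phi\nu)(y)\le C_0\,\mu(E).
\end{equation}
Almost surely, each $j\in S(v)$ has $\Phi x_j=\Phi T_jv$ and $x_j\in\bigcup_iX_i$. It also has $x_j\neq T_jv$, because $\nu\perp\mu$. Finally, $\E\,w(S(v))=(\Phi\nu)(\mathcal Y)>\Delta$.

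Consequently, there are a set $S$ with $w(S)>\Delta$, a rank $r\ge1$, a neighborhood $V$ in our cover of $\Omega_{S,r}$, and an index $i$ for which the event
$$
S(v)=S,\qquad \omega=(v,(x_j)_{j\in S})\in V,\qquad x_j\in X_i\ \text{ for all }j\in S
$$
has positive probability. We condition on this event. By (\ref{eq:dominated}), there is an integer $C_2\ge\|\Phi\|_F$ such that the conditioned configuration satisfies
\begin{equation}\label{eq:witness}
\omega\in V,\qquad U(\omega)\subseteq\ker\Phi,\qquad x_j\in X_i,\qquad \mathrm{law}(x_j)\le C_2\,\mu\qquad(j\in S).
\end{equation}
There are countably many choices of $(S,r,V,i,C_2)$. One choice is therefore shared by a set $\mathcal A$ of operators with positive outer measure. We fix this choice, and all constants below may depend on it but not on $\delta$.

Next we make the operator random. Let $\mathcal A_\delta$ be a maximal $\delta$-separated subset of $\mathcal A$. It is finite, and the $\delta$-balls around its points cover $\mathcal A$. Draw $\Phi$ uniformly from $\mathcal A_\delta$, so that
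$$
H(\Phi)\ge MN\Lambda-O(1),\qquad \Lambda=\log(1/\delta).
$$
Given $\Phi$, draw $\omega$ as in (\ref{eq:witness}), and let $Y$ be as in Theorem~\ref{thm:info}. The mutual information $I(\Phi;x_j)$ is at most the average relative entropy of $\mathrm{law}(x_j\mid\Phi)$ with respect to $\mu$. Hence
\begin{equation}\label{eq:independent}
I(\Phi;[x_j]_\delta)\le\log C_2\qquad(j\in S).
\end{equation}

In contrast, $Y$ reveals a good deal about $\Phi$. Fix a value of $[\theta]_\delta$, and choose a parameter $(v',B')$ in that cell. Since $\Phi(Z+B)=0$, we have $\|\Phi(Z+B')\|=O(\delta)$. The columns of $B'$ are orthogonal to those of $Z$, so the smallest singular value of $Z+B'$ is at least that of $Z$. Thus $\Phi$ lies within $O(\delta)$ of a fixed subspace of dimension $M(N-r)$. As $\mathcal A_\delta$ is bounded and $\delta$-separated, this leaves $O(\delta^{-M(N-r)})$ possibilities for $\Phi$. Moreover, the integer vector $[\theta]_\delta-\lfloor Y\rfloor$ has norm at most $\|\eta\|+\sqrt d$. It has bounded second moment, and hence bounded entropy. We conclude that
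$$
H(\Phi\mid Y)\le H([\theta]_\delta\mid Y)+H(\Phi\mid[\theta]_\delta)\le M(N-r)\Lambda+O(1).
$$
Together with (\ref{eq:independent}), this gives
$$
I(\Phi;Y\mid[x_j]_\delta)\ge H(\Phi)-\log C_2-H(\Phi\mid Y)\ge Mr\Lambda-O(1).
$$
By data processing and the chain rule, for every $j\in S$,
\begin{equation}\label{eq:lower}
I(\theta;Y)\ge I(\Phi,[x_j]_\delta;Y)\ge I([x_j]_\delta;Y)+Mr\Lambda-O(1).
\end{equation}

It remains to compare (\ref{eq:lower}) with Theorem~\ref{thm:info}. Since $x_j\in X_i$, we have $I([x_j]_\delta;Y)\le H([x_j]_\delta)\le(K+o(1))\Lambda$. Along a sequence $\delta\to0$, the ratio $\max_jI([x_j]_\delta;Y)/\Lambda$ therefore converges to some $b\in[0,K]$. We may also assume that the number $D$ of Theorem~\ref{thm:info} converges, and we write $D$ for its limit. Then
$$
D\ge Mr+b,\qquad (r+1)b\ge D-r-\sqrt{\kappa_SrD}-\epsilon_S .
$$
The function $D\mapsto D-\sqrt{\kappa_SrD}$ is increasing for $D\ge\kappa_Sr/4$, and $\kappa_S<M$. We may thus replace $D$ by $Mr+b$ in the second inequality. Subtracting $b$ and dividing by $r$, we obtain
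$$
M-1-b\le\sqrt{\kappa_S(M+b/r)}+\epsilon_S/r .
$$
Since $b\le K$ and $r\ge1$, this contradicts (\ref{eq:gap}).
\end{proof}

Inequality (\ref{eq:independent}) explains why distributions need fewer measurements than supports. To confuse two supports, a spurious signal may imitate exceptional points that are selected according to $\Phi$. To confuse two distributions, it must imitate typical points, and each of these is nearly independent of $\Phi$. This supplies the term $b$ in $D\ge Mr+b$, which removes the factor of two.

\subsection{Distribution learning}

We now pass to arbitrary invariant competitors. We use the total variation and Hellinger distances
$$
\tv(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|,\qquad \hel^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu},
$$
together with the following embedding theorem of Bara\'nski, Gutman, and \'Spiewak.

\begin{lemma}{\em\cite{bgs}}\label{lem:injective}
Suppose that $\mu$ is concentrated on a Borel set of Hausdorff dimension less than $M$. Then almost every $\Phi\in\R^{M\times N}$ is injective on some Borel set of full $\mu$-measure.
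\end{lemma}

\begin{thm}\label{thm:main}
Let $G$ be any compact group, let $\mu$ be an invariant distribution of dimension at most $K$, and let $M>K+1$. For almost every $\Phi\in\R^{M\times N}$, every invariant distribution $\nu$ satisfies
\begin{align*}
(1-\Delta)\,\tv(\mu,\nu)&\le\tv(\Phi\mu,\Phi\nu)\le\tv(\mu,\nu),\\
(1-\sqrt\Delta)\,\hel^2(\mu,\nu)&\le\hel^2(\Phi\mu,\Phi\nu)\le\hel^2(\mu,\nu),
\end{align*}
where $\Delta=\kappa(M+K)/(M-K-1)^2$.
\end{thm}
\begin{proof}
The upper bounds follow from data processing. For the lower bounds we may assume that $\Delta<1$. The set $\bigcup_iX_i$ has Hausdorff dimension at most $K$, so almost every $\Phi$ satisfies the conclusions of both Theorem~\ref{thm:overlap} and Lemma~\ref{lem:injective}. Fix such a $\Phi$. An injective Borel map has a Borel inverse on its image, so there is a Borel map $\Psi$ with $\Psi(\Phi x)=x$ for $\mu$-almost every $x$. For every $\mu$-integrable $f\ge0$, the measure $\Phi(f\mu)$ then has density $f\circ\Psi$ with respect to $\Phi\mu$.

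Write the Lebesgue decomposition $\nu=f\mu+\nu_s$, and let $\beta=1-\int f\,d\mu$ be the mass of $\nu_s$. This decomposition is unique and both $\mu$ and $\nu$ are invariant, so $\nu_s$ is invariant. Let $u_0$ be the density of the absolutely continuous part of $\Phi\nu_s$ with respect to $\Phi\mu$, and set $u=u_0\circ\Phi$. Theorem~\ref{thm:overlap}, applied to $\nu_s/\beta$ if $\beta>0$, gives
$$
\int u\,d\mu\le\Delta\beta .
$$
The absolutely continuous part of $\Phi\nu$ has density $f(x)+u(x)$ at $\Phi x$, for $\mu$-almost every $x$. Therefore
$$
\tv(\Phi\mu,\Phi\nu)=\int(1-f-u)_+\,d\mu\ge\int(1-f)_+\,d\mu-\Delta\beta .
$$
The last integral equals $\tv(\mu,\nu)$ and is at least $\beta$. This proves the first lower bound.

For the second, we apply the triangle inequality in $\R^2$ to obtain
$$
\sqrt{f+u}\le(1-\sqrt\Delta)\sqrt f+\sqrt\Delta\,\sqrt{f+u/\Delta}.
$$
Since $\int(f+u/\Delta)\,d\mu\le1$, integration and Jensen's inequality give
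$$
1-\hel^2(\Phi\mu,\Phi\nu)\le(1-\sqrt\Delta)\big(1-\hel^2(\mu,\nu)\big)+\sqrt\Delta,
$$
which rearranges to the desired bound.
\end{proof}

Solving for $M$ yields an explicit number of measurements.

\begin{cor}\label{cor:count}
Let $\mu$ be invariant and of dimension at most $K$, let $0<\epsilon\le1$, and suppose that
$$
M\ge K+1+\frac\kappa\epsilon+\sqrt{\frac{(2K+1)\kappa}{\epsilon}} .
$$
Then $\Delta<\epsilon$. In particular, for almost every $\Phi$, the only invariant distribution $\nu$ with $\Phi\nu=\Phi\mu$ is $\mu$.
\end{cor}
\begin{proof}
Let $a=M-K-1$ and $c=\kappa/\epsilon$. Then $a^2\ge ca+a\sqrt{(2K+1)c}>c(a+2K+1)=c(M+K)$, so $\Delta<\epsilon$. Uniqueness follows from Theorem~\ref{thm:main}.
\end{proof}

Once $\mu$ is known, Lemma~\ref{lem:injective} recovers almost every signal from its measurements. As in~\cite{tcd}, uniqueness of $\mu$ also survives independent additive noise with a known, nowhere vanishing characteristic function, since the noisy distribution then determines $\Phi\mu$.

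Theorem~\ref{thm:main} also bounds the statistical cost of learning without complete signals.

\begin{cor}\label{cor:mle}
Let $\mu$ and $\Phi$ be as in Theorem~\ref{thm:main}, with $\Delta<1$. Let $\mathcal Q$ be a finite class of invariant distributions that contains $\mu$. Given $n$ independent samples from $\Phi\mu$, let $\widehat\nu\in\mathcal Q$ maximize their likelihood, with densities taken relative to $\sum_{\nu\in\mathcal Q}\Phi\nu$. Then with probability at least $1-\alpha$,
$$
\hel^2(\mu,\widehat\nu)\le\frac1{1-\sqrt\Delta}\cdot\frac{\log(|\mathcal Q|/\alpha)}{n}.
$$
\end{cor}
\begin{proof}
Fix $\nu\in\mathcal Q$ and apply Markov's inequality to the square root of the likelihood ratio. The probability that $\nu$ is at least as likely as $\mu$ is at most
$$
\big(1-\hel^2(\Phi\mu,\Phi\nu)\big)^n\le\exp\big(-n(1-\sqrt\Delta)\,\hel^2(\mu,\nu)\big).
$$
A union bound over those $\nu$ that violate the stated inequality completes the proof.
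\end{proof}

Apart from the first factor, this is the standard bound for maximum likelihood with complete signals. As an example, consider translation-invariant images with $K=1000$. Then $M=1047$ measurements identify the distribution, and $M=1148$ preserve at least $90\%$ of its total variation distance to every invariant competitor. These numbers do not depend on the resolution. The condition of~\cite{tcd} requires $M\ge2003$ even for one-dimensional translations.

\section{Limits of dimensionality reduction}
\label{sec:limits}

We now ask how far these guarantees can be improved. Define the {\em loss} of an operator at an invariant distribution $\mu$ by
$$
\ell(\Phi,\mu)=1-\inf_{\nu\neq\mu}\frac{\tv(\Phi\mu,\Phi\nu)}{\tv(\mu,\nu)},
$$
where $\nu$ ranges over invariant distributions. We call identification {\em stable} if $\ell(\Phi,\mu)<1$. Theorem~\ref{thm:main} states that $\ell(\Phi,\mu)\le\Delta$ for almost every $\Phi$. We begin with a lower bound that applies to every finite group.

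\begin{prop}\label{prop:finite}
Let $G$ be finite and $1\le K<M\le N$. Let $\mu_0$ have a density on a $K$-dimensional subspace $E$, and let $\mu=|G|^{-1}\sum_gT_g\mu_0$. If $m\le|G|$ is a positive integer with $m(M-K)<N-K$, then $\ell(\Phi,\mu)\ge m/|G|$ for almost every $\Phi$.
\end{prop}
\begin{proof}
For almost every $\Phi$, each $\Phi T_g$ is injective on $E$. Fix a set $G'$ of $m$ group elements. The conditions $\Phi T_gu\in\Phi T_gE$ for $g\in G'$ impose $m(M-K)<N-K$ linear equations on $u$. They therefore have a solution $u\notin E$. Write $\Phi T_gu=\Phi T_gb_g$ with $b_g\in E$.

For $t>0$, let $\nu_t$ be the group average of the law of $x+tu$, where $x\sim\mu_0$. The affine space $E+tu$ does not contain the origin, so it meets each $T_gE$ in dimension less than $K$. Hence $\tv(\mu,\nu_t)=1$. For $g\in G'$ we have $\Phi T_g(x+tu)=\Phi T_g(x+tb_g)$. By continuity of translation in $L^1(E)$, the law of $x+tb_g$ tends to $\mu_0$ in total variation as $t\to0$. Thus $\tv(\Phi\mu,\Phi\nu_t)\le1-m/|G|+o(1)$.
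\end{proof}

For image translations we have $|G|=N$, and this lower bound approaches $1/(M-K)$ as the resolution grows. It matches $\Delta$ asymptotically when $M\gg K$. The upper bound contains an additional factor of about $(M+K)/(M-K)$, which is large when $M$ is close to $K$. We next show that this factor is necessary in a bound for all groups. The construction uses the inner product bent function of Rothaus~\cite{rothaus}, together with a lattice that makes the imitated signals nearly invariant.

\begin{thm}\label{thm:sharp}
Let $\kappa,t\ge1$ and $s\ge0$ be integers. Set $c=2^s\kappa$ and
$$
K=\frac{c(4^t-2^t)}2,\qquad M=\frac{c(4^t+2^t)}2,\qquad N=M+K .
$$
There are an action of a finite group on $\R^N$ with multiplicity ratio $\kappa$, and an invariant distribution $\mu$ whose support is compact and has box-counting dimension $K$, such that for almost every $\Phi\in\R^{M\times N}$,
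$$
\ell(\Phi,\mu)\ge2^{-s}=\frac{\kappa(M+K)}{(M-K)^2}.
$$
\end{thm}
\begin{proof}
Let $G_0=\Z_2^t\times\Z_2^t$ and $G=G_0\times\Z_2^s$. Let $G$ act by diagonal sign matrices, with each of its characters appearing in $\kappa$ coordinates. Each character
$$
\chi_{a,b}(g)=(-1)^{a\cdot g_1+b\cdot g_2},\qquad g=(g_1,g_2)\in G_0,
$$
of the subgroup $G_0$ then appears in $c$ coordinates. Let $W$ be the diagonal matrix with entry $(-1)^{a\cdot b}$ in those coordinates, and let $\psi(g)=(-1)^{g_1\cdot g_2}$. Summing first over $a$, we obtain
$$
\tr(T_gW)=c\sum_{a,b}(-1)^{a\cdot b+a\cdot g_1+b\cdot g_2}=c\,2^t\psi(g)\qquad(g\in G_0).
$$
The sign matrix $\psi(g)T_gW$ therefore has exactly $(N-c2^t)/2=K$ negative entries. Let $I_g$ be the set of their positions, and let $P_g$ be the coordinate projector onto $I_g$. Then
\begin{equation}\label{eq:bent}
T_gW-\psi(g)\,\mathrm{Id}=-2\psi(g)P_g .
\end{equation}

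For an integer $R\ge1$, let $\lambda$ be uniform on $\{-R,\ldots,R\}^N$. Let $\mu_{R,g}$ be the law of $\lambda+P_gu$, where $u$ is independent and uniform on $[-\frac12,\frac12]^N$. Let $\mu_R$ be the average of $\mu_{R,g}$ over $g\in G_0$. These distributions are invariant under all sign changes and do not depend on $\Phi$.

For almost every $\Phi$, all $M\times M$ minors are nonzero. Its kernel then has dimension $K$ and projects isomorphically onto any $K$ coordinates. Fix such a $\Phi$. Let $z$ be $\sqrt R$ times a standard Gaussian vector on $\ker\Phi$, independent of $\lambda$. Set $v=Wz+\lambda$, and let $\nu_R$ be the average over $G$ of the laws of $T_gv$. Almost surely $v$ has no integer coordinate, whereas a sample from $\mu_R$ has at least $M$. Hence $\tv(\mu_R,\nu_R)=1$.

For $g\in G_0$, define $x_g=T_gv-\psi(g)z$, so that $\Phi x_g=\Phi T_gv$. By (\ref{eq:bent}),
$$
x_g=\zeta+T_g\lambda,\qquad \zeta=-2\psi(g)P_gz .
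$$
Here $\zeta$ is $\sqrt R$ times a fixed nondegenerate Gaussian vector on $\R^{I_g}$. Write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in\Z^{I_g}$ and $\zeta_2\in[-\frac12,\frac12)^{I_g}$. The Fourier series of the periodized Gaussian shows that the density of $\zeta_2$ tends uniformly to one as $R\to\infty$. Conditionally on $\zeta$, the law of $\zeta_1+T_g\lambda$ is within $\|\zeta_1\|_{\ell_1}/(2R+1)$ of the law of $\lambda$ in total variation. The mean of this bound is $O(R^{-1/2})$. It follows that $\tv(\mathrm{law}(x_g),\mu_{R,g})\to0$. Since $G_0$ makes up a fraction $2^{-s}$ of $G$, convexity of total variation gives
\begin{equation}\label{eq:close}
\tv(\Phi\mu_R,\Phi\nu_R)\le1-2^{-s}+o(1).
\end{equation}

Finally, we combine these distributions into one. Let $\mu_R'$ and $\nu_R'$ be the images of $\mu_R$ and $\nu_R$ under $x\mapsto2^{-R}x$, and set $\mu=\sum_{R\ge1}2^{-R}\mu_R'$. The support of $\mu_R'$ consists of $O(R^M)$ cubes of dimension $K$, all within distance $O(R2^{-R})$ of the origin. Thus the support of $\mu$ is compact. At scale $\delta$, all but $O(\log(1/\delta))$ of these supports fit into a single ball. The covering number is therefore $O(\delta^{-K}\log^{M+1}(1/\delta))$, and the box-counting dimension is $K$. The invariant distribution
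$$
\nu=\mu+2^{-R}(\nu_R'-\mu_R')
$$
has $\tv(\mu,\nu)=2^{-R}$ and $\tv(\Phi\mu,\Phi\nu)=2^{-R}\tv(\Phi\mu_R,\Phi\nu_R)$. Letting $R\to\infty$ in (\ref{eq:close}) completes the proof.
\end{proof}

In this example, two additional measurements give
$$
\Delta=\frac{\kappa(M+K+2)}{(M-K+1)^2}<2^{-s},
$$
because $M-K\ge2^s\kappa$. Theorem~\ref{thm:main} thus locates the number of measurements needed for a loss below $2^{-s}$ to within two, for every $\kappa$, $t$, and $s$. The case $s=0$ shows that stable identification can fail at $M=K+\sqrt{\kappa(M+K)}$.

One might also ask for uniqueness alone, without stability. Even then, the terms $K$ and $\kappa$ in Corollary~\ref{cor:count} are both needed.

\begin{prop}\label{prop:unique}
For all integers $K,\kappa\ge1$, there are a finite group action with multiplicity ratio $\kappa$ and an invariant Gaussian distribution $\mu$ of dimension $K$ with the following property. For every $M<K+\kappa$, there is a nonempty open set of operators $\Phi$, each of which admits an invariant $\nu\ne\mu$ with $\Phi\nu=\Phi\mu$.
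\end{prop}
\begin{proof}
Deleting rows maps open sets to open sets, so we may assume that $M=K+\kappa-1$. Let $m=K(K+1)/2$. Let $\Z_2^{K+m}$ act on $\R^K\times(\R^\kappa)^m$ by changing the signs of the first $K$ coordinates and of the $m$ blocks independently. Let $\mu$ be the standard Gaussian distribution on $\R^K\times\{0\}$.

Choose $y_1,\ldots,y_m\in\R^K$ so that the matrices $y_iy_i^T$ form a basis of the symmetric matrices. After a common linear change of the $y_i$, we may assume that $\sum_iy_iy_i^T=\mathrm{Id}$. Write $\Phi=[\Phi_0\ \Phi_1\ \cdots\ \Phi_m]$ in blocks, and consider the operator with
$$
\Phi_0=[e_1\ \cdots\ e_K],\qquad \Phi_i=[\Phi_0y_i\ \ e_{K+1}\ \cdots\ e_M].
$$
Each matrix $[\Phi_0\ \ {-\Phi_i}]$ has rank $M$, and its kernel is spanned by $(y_i,e_1)$. For every nearby operator, this kernel contains a nearby vector $(y_i',u_i)$. By continuity, $\sum_i\sigma_i^2y_i'(y_i')^T=\mathrm{Id}$ for some $\sigma_i>0$.

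Let $\nu$ be the law of $(0,\sigma_1\eta_1u_1,\ldots,\sigma_m\eta_mu_m)$, where the $\eta_i$ are independent standard Gaussian variables. Then $\nu$ is invariant and differs from $\mu$. Since $\Phi_iu_i=\Phi_0y_i'$, both $\Phi\nu$ and $\Phi\mu$ are centered Gaussian distributions with covariance $\Phi_0\Phi_0^T$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A single generic operator retains almost all of the information that separates a low-dimensional invariant distribution from its invariant competitors. For a fixed multiplicity ratio and a fixed loss, $K+O(\sqrt K)$ measurements suffice for every compact group. To leading order, this is the number needed to reconstruct a typical signal when the distribution is already known. Both the leading term and the square root correction are necessary for stable identification in the worst case.

Some finer questions remain. For uniqueness without stability, Corollary~\ref{cor:count} and Proposition~\ref{prop:unique} leave a gap of order $\sqrt{K\kappa}$. Particular groups may also allow better bounds. For example, when $G$ is cyclic and $\kappa\ge K$, the uniqueness condition of~\cite{tcd} is less demanding than ours. For image translations at high resolution, the worst-case loss lies between about $1/(M-K)$ and $(M+K)/(M-K-1)^2$.

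Our guarantees hold outside a null set of operators that depends on $\mu$, so they do not cover a prescribed mask or Fourier sampling pattern. With measurement noise, we obtain uniqueness but no quantitative stability. The results of Section~\ref{sec:joint} do not involve the operator, however, and they may be useful for these more structured sensing models as well.

\end{document}
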